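\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Dy}{\mathbf{Dy}^\Delta}
\newcommand{\ax}[1]{\Delta\mathrm{#1}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A complexity classification of Horn contingency logics with disjoint unions}
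\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of every logic obtained from classical contingency logic by adding the disjoint-union axiom $\Delta(\psi\to\phi)\land\Delta(\neg\psi\to\phi)\to\Delta\phi$ and finitely many axioms $\Delta\alpha_1\land\dots\land\Delta\alpha_r\to\Delta\beta$, where the $\alpha_i$ and $\beta$ contain no modality. Theoremhood in such a logic is complete for coNP, PSPACE, EXPTIME, NEXPTIME or 2EXPTIME. All five cases occur, and the case can be computed from the axioms. It depends on the provability of three formulas, and on whether the axioms are linear over a finite field.
\end{abstract}

\noindent Keywords: contingency logic, neighborhood semantics, computational complexity, Dynkin system, Horn axiom

\section{Introduction}

Contingency logic takes as its primitive an operator $\Delta$, read as `it is noncontingent that' or `it is known whether'~\cite{MR,Hum95,Kuhn,FWD}. Its systems below the minimal Kripke logic $\mathbf{K}^\Delta$ are studied by means of neighborhood semantics. Fan and van Ditmarsch~\cite{FD} axiomatized the weakest of them, the classical contingency logic $\mathbf{E}^\Delta$. Fan~\cite{Fan} then axiomatized a family of its extensions, including the monotone logic $\mathbf{M}^\Delta$ and the regular logic $\mathbf{R}^\Delta$ asked for in~\cite{BDH}.

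Two axioms have been used to combine noncontingent propositions:
\[
\ax{C}:\ \Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi),\qquad
\ax{C}':\ \Delta(\psi\to\phi)\land\Delta(\neg\psi\to\phi)\to\Delta\phi .
\]
The first is used in~\cite{Fan}, and the second in the calculus for knowing whether of~\cite{FWD}. The Appendix of~\cite{Fan} proves that they are interchangeable over $\mathbf{M}^\Delta$. Without monotonicity they come apart. Over $\mathbf{E}^\Delta$, the first says that the noncontingent propositions, if there are any, form a field of sets. The second says only that they form a \emph{Dynkin system}, that is, a family closed under complements and finite disjoint unions. The events on which several probability measures agree are the standard example. Further closure principles give infinitely many logics between these two, and it is natural to ask how the choice of principles affects the cost of reasoning.

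The known bounds suggest that it should matter little. Lewis~\cite{Lewis} showed that finitely many axioms without nested modalities always give a decidable logic. Vardi~\cite{Vardi} placed satisfiability for the usual classical modal systems in NP when the conjunction axiom is absent, and in PSPACE when it is present. Schr\"oder and Pattinson~\cite{SP} extended the PSPACE bound to logics of rank one that have a suitably complete and tractable set of rules. We know of no earlier classification of the logics around $\ax{C}'$.

This paper classifies all extensions of $\mathbf{E}^\Delta+\ax{C}'$ by finitely many axioms of the form $\Delta\alpha_1\land\dots\land\Delta\alpha_r\to\Delta\beta$ with $\Delta$-free $\alpha_i$ and $\beta$. Each of these logics is complete for one of five classes (Thm.~\ref{thm.main}), and familiar principles already realize all five. The axiom $\ax{C}'$ alone gives EXPTIME. Adding closure under biconditionals lowers the complexity to coNP. Adding instead Specker's principle, that three pairwise jointly decidable questions are jointly decidable~\cite{Specker}, raises it to 2EXPTIME. Adding both makes theoremhood NEXPTIME-complete, and adding $\ax{C}$ gives PSPACE.

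Several ideas are borrowed. The upper bounds use elimination of types, after Pratt~\cite{Pratt}. The PSPACE case follows the pattern of Ladner~\cite{Ladner} and uses pairs of states, as in Humberstone's logic of agreement~\cite{Hum02}. Connections between partial Boolean operations and linear equations appear in work on sparsification~\cite{CJP,LW}. Making one-way inferences out of reversible constraints is reminiscent of Grohe's switches~\cite{Grohe}. The NEXPTIME lower bound uses the algebraic method for constraint satisfaction~\cite{BJK,BBKO}, and relies on theorems of Taylor~\cite{Taylor} and of Barto and Kozik~\cite{BK}.

Section~\ref{sec.prelim} states the classification and translates provability into generation of sets. Section~\ref{sec.linear} separates linear from nonlinear systems. Sections~\ref{sec.nox} and~\ref{sec.x} treat the systems without and with the biconditional axiom. Section~\ref{sec.reflection} explains the five classes through a trichotomy for finite set systems, and Section~\ref{sec.concl} discusses the limits of the result.

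\section{Preliminaries}\label{sec.prelim}

Formulas are built from a countably infinite set of variables by
\[
\phi::=p\mid\neg\phi\mid\phi\land\phi\mid\Delta\phi ,
\]
and $\nabla$ abbreviates $\neg\Delta$. A \emph{neighborhood model} is a triple $\M=\langle S,N,V\rangle$ with $S\neq\emptyset$, $N:S\to\mathcal{P}(\mathcal{P}(S))$, and a valuation $V$. Writing $\phi^\M$ for the truth set of $\phi$, the modal clause is~\cite{FD}
\[
\M,s\vDash\Delta\phi\iff\phi^\M\in N(s)\text{ or }S\setminus\phi^\M\in N(s).
\]
Our families $N(s)$ will be closed under complements, so the second disjunct can be dropped.

The system $\mathbf{E}^\Delta$ has all instances of tautologies, the axiom $\ax{Equ}$ below, modus ponens, and the rule RE$\Delta$: from $\phi\lra\psi$ infer $\Delta\phi\lra\Delta\psi$. All axioms are understood as schemas.
\[
\begin{array}{ll}
\ax{Equ}&\Delta\phi\lra\Delta\neg\phi\\
\ax{C}'&\Delta(\psi\to\phi)\land\Delta(\neg\psi\to\phi)\to\Delta\phi\\
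\ax{X}&\Delta\phi\land\Delta\psi\to\Delta(\phi\lra\psi)\\
\ax{C}&\Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi)\\
\ax{S}&\Delta\phi\land\Delta\psi\land\Delta\chi\land\Delta(\phi\land\psi)\land\Delta(\phi\land\chi)\land\Delta(\psi\land\chi)\\
&\qquad\to\Delta(\phi\land\psi\land\chi)
\end{array}
\]

\begin{definition}
A \emph{Horn formula} is a formula $\Delta\alpha_1\land\dots\land\Delta\alpha_r\to\Delta\beta$, where $r\geq0$ and the $\alpha_i$ and $\beta$ are $\Delta$-free. It is \emph{linear over} a field $\F$ if the $\{0,1\}$-valued truth function of $\beta$ is an $\F$-linear combination of the constant $1$ and the truth functions of the $\alpha_i$.

Put $\Dy=\mathbf{E}^\Delta+\ax{C}'$. A \emph{Dynkin logic} is an extension of $\Dy$ by finitely many Horn formulas. We count $\ax{C}'$ and the two halves of $\ax{Equ}$ among its Horn axioms. The logic is \emph{linear} if all its Horn axioms are linear over one and the same finite prime field.
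\end{definition}

Our aim is the following result. Completeness refers to polynomial-time many-one reductions.

\begin{theorem}[Classification]\label{thm.main}
Every Dynkin logic $\Lambda$ falls under exactly one row of the table, and the row can be computed from its axioms. The set of theorems of $\Lambda$ is complete for the class in that row. In rows (c), (d) and (e), hardness holds already for Horn formulas.
\[
\begin{array}{|l|l|l|l|}
\hline
&\text{condition on }\Lambda&\text{complexity}&\text{example}\\
\hline
(a)&\vdash\Delta p\to\Delta q,\text{ or linear and }\vdash\ax{X}&\mathrm{coNP}&\Dy+\ax{X}\\
(b)&\vdash\ax{C},\ \nvdash\Delta p\to\Delta q&\mathrm{PSPACE}&\Dy+\ax{C}\\
(c)&\text{linear},\ \nvdash\ax{X}&\mathrm{EXPTIME}&\Dy\\
(d)&\text{nonlinear},\ \vdash\ax{X},\ \nvdash\ax{C}&\mathrm{NEXPTIME}&\Dy+\ax{X}+\ax{S}\\
(e)&\text{nonlinear},\ \nvdash\ax{X}&\mathrm{2EXPTIME}&\Dy+\ax{S}\\
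\hline
\end{array}
\]
\end{theorem}

The example in row (b) is the system $\mathbf{ECZ}^\Delta$ of~\cite{Fan}. From now on $\Lambda$ is a fixed Dynkin logic, and $\vdash$ is provability in $\Lambda$. The letter $\Omega$ denotes a finite nonempty set. We identify its subsets with their characteristic functions, and write $\sqcup$ for a union of disjoint sets.

\begin{definition}
A family $\D\subseteq\mathcal{P}(\Omega)$ \emph{obeys} a Horn formula if, under every valuation in $\Omega$ that puts the truth sets of all $\alpha_i$ in $\D$, the truth set of $\beta$ is in $\D$. It is \emph{closed} if it obeys all Horn axioms of $\Lambda$. Intersections of closed families are closed, and $\cl(\G)$ denotes the least closed family including $\G$.
\end{definition}

\begin{lemma}\label{lem.basic}\
\begin{itemize}
\item[(i)] If $f:\Omega'\to\Omega$ and $\D'\subseteq\mathcal{P}(\Omega')$ is closed, then so is $\{X\subseteq\Omega\mid f^{-1}X\in\D'\}$. Hence $Z\in\cl(\G)$ implies $f^{-1}Z\in\cl\{f^{-1}G\mid G\in\G\}$. The converse holds if $f$ is onto.
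\item[(ii)] A nonempty closed family contains $\Omega$. If it contains two of $X$, $Y$, $X\sqcup Y$, then it contains the third.
\item[(iii)] All theorems of $\Lambda$ are true throughout any model in which each $N(s)$ is closed.
\item[(iv)] A Horn formula is provable iff every closed family obeys it, iff $\beta\in\cl\{\alpha_1,\dots,\alpha_r\}$, where $\Delta$-free formulas are read as sets of assignments to the variables of the Horn formula.
\item[(v)] If $\nvdash\Delta\top$, then the empty family is closed.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Inverse images commute with Boolean operations. For the converse, apply the first part to a right inverse of $f$.

(ii) The axiom $\ax{Equ}$ gives complements. The complements of $q\to p$ and $\neg q\to p$ range over all pairs of disjoint sets, and their union is $\neg p$. So $\ax{C}'$ gives disjoint unions. Finally, the complement of $Y$ is the disjoint union of $X$ and the complement of $X\sqcup Y$.

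(iii) This is an induction on proofs.

(iv) If the formula is provable, apply (iii) to models with constant $N$. The second condition clearly implies the third. Lastly, by RE$\Delta$ and the axioms, the sets defined by $\Delta$-free $\gamma$ with $\vdash\bigwedge_i\Delta\alpha_i\to\Delta\gamma$ form a closed family containing the $\alpha_i$. So the third condition implies provability.

(v) If some axiom has no premises, then all closed families are nonempty, and $\vdash\Delta\top$ by (ii) and (iv).
\end{proof}

Two families on $\{1,2,3,4\}$ will be important:
\[
\mathcal{S}=\{X\mid X(1)+X(2)=X(3)+X(4)\},\qquad
\mathcal{S}_2=\{X\mid\ |X|\text{ is even}\}.
\]
The sum in the definition of $\mathcal{S}$ is taken in the integers.

\begin{proposition}\label{prop.square}\
\begin{itemize}
\item[(i)] $\nvdash\ax{X}$ iff $\mathcal{S}$ is closed.
\item[(ii)] Suppose $\vdash\ax{X}$. Then every nonempty closed family is an $\F_2$-vector space containing $\Omega$. Moreover, $\nvdash\ax{C}$ iff $\mathcal{S}_2$ is closed.
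\item[(iii)] If $\vdash\ax{C}$ and $\nvdash\Delta p\to\Delta q$, then the nonempty closed families are exactly the fields of sets.
\end{itemize}
\end{proposition}

\begin{proof}
Identify the four points with the assignments to $p,q$, so that $p=\{1,3\}$ and $q=\{1,4\}$.

(i) The family $\mathcal{S}$ consists of $\bot,\top,p,\neg p,q,\neg q$, and it does not obey $\ax{X}$. If it is not closed, then $\cl\{p,q\}$ contains $\{1,2\}$ or a singleton. One singleton yields all singletons by Lemma~\ref{lem.basic}(ii). In either case $\cl\{p,q\}$ contains $\{1,2\}$, which is $p\lra q$, so $\vdash\ax{X}$.

(ii) The first claim is immediate. The family $\mathcal{S}_2$ is the span of $\top,p,q$, has codimension one, and does not obey $\ax{C}$. If it is not closed, then $\cl\{p,q\}$ contains every set, so $\vdash\ax{C}$.

(iii) Nonempty closed families are clearly fields. On a two-element set, $\{\emptyset,\Omega\}$ is closed. Otherwise its closure would contain both singletons, and by Lemma~\ref{lem.basic}(i) every nonempty closed family would be a full power set, giving $\vdash\Delta p\to\Delta q$. So the sets that do not separate two given points always form a closed family. Every field on a finite set is an intersection of such families.
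\end{proof}

We can now check the examples in Thm.~\ref{thm.main}. The axioms of $\Dy$ are linear over every field. Since distinct multilinear monomials are linearly independent, $\ax{X}$ is linear only in characteristic two, while $\ax{C}$ and $\ax{S}$ are never linear. Both $\mathcal{S}$ and $\mathcal{S}_2$ are Dynkin systems. They also obey $\ax{S}$, because two nontrivial members have their intersection in the family only if they are equal or complementary. Finally, $\mathcal{S}_2$ obeys $\ax{X}$, and a field need not obey $\Delta p\to\Delta q$.

\medskip

We next reduce arbitrary formulas to questions about $\cl$. A \emph{type} for $\phi$ is a map $t$ from the subformulas of $\phi$ to $\{0,1\}$ that respects $\neg$ and $\land$. Given a set $W$ of types, put $|\psi|=\{t\in W\mid t(\psi)=1\}$. Let $\G_t$ consist of the sets $|\chi|$ with $t(\Delta\chi)=1$, together with $W$ if $\vdash\Delta\top$. A type $t\in W$ is \emph{refuted in $W$} if $|\psi|\in\cl(\G_t)$ for some $\psi$ with $t(\Delta\psi)=0$. By Lemma~\ref{lem.basic}(v), this requires $\G_t\neq\emptyset$. We call $W$ \emph{stable} if none of its members is refuted in it. An \emph{elimination} starts from the set of all types and repeatedly deletes a type that is refuted in the current set.

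\begin{lemma}\label{lem.types}
$\vdash\phi$ iff some elimination deletes all types that falsify $\phi$, iff no stable set contains such a type. If $\nvdash\phi$, then $\phi$ fails in a finite model in which each $N(s)$ is closed.
\end{lemma}

\begin{proof}
Let $\delta_t$ be the conjunction of the subformulas that $t$ makes true and the negations of the others. For a set $X$ of types put $\delta_X=\bigvee_{t\in X}\delta_t$. We claim that $\vdash\delta_W$ at each stage $W$ of an elimination. At the start this is a tautology. If $\vdash\delta_W$, then $X\mapsto\delta_X$ commutes with the Boolean operations of $\mathcal{P}(W)$ up to provable equivalence, and $\vdash\psi\lra\delta_{|\psi|}$. So $\{X\subseteq W\mid\ \vdash\delta_t\to\Delta\delta_X\}$ is closed and includes $\G_t$. If $t$ is refuted, it follows that $\vdash\neg\delta_t$. This proves the claim. Thus $\vdash\phi$ if all falsifying types are deleted.

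Suppose that a stable $W$ contains a type falsifying $\phi$. Take the model on $W$ with $N(t)=\cl(\G_t)$ and $V(p)=|p|$. By induction, each subformula $\psi$ has truth set $|\psi|$. So $\phi$ fails, and $\nvdash\phi$. Since every elimination can be continued until it reaches a stable set, the lemma follows.
\end{proof}

For lower bounds we go in the opposite direction. A \emph{succinct instance} consists of Boolean circuits defining a set $\Omega$ of binary strings of equal length, generators $G_1,\dots,G_s\subseteq\Omega$ with $s\geq1$, and a goal $Z\subseteq\Omega$, together with a point $\omega_0\in\Omega$. It is \emph{positive} if $Z\in\cl\{G_1,\dots,G_s\}$.

\begin{lemma}\label{lem.circuits}
From a succinct instance one can compute in polynomial time a Horn formula that is provable iff the instance is positive.
\end{lemma}

\begin{proof}
Taking complements, assume that $\omega_0$ is in none of $G_1,\dots,G_s,Z$. Use one variable for each input bit and each gate. Let $\chi$ say that all gate values are correct and that the input is in $\Omega$. Let $\alpha_i$ and $\beta$ be the conjunctions of $\chi$ with the output variables for $G_i$ and $Z$. Map each assignment satisfying $\chi$ to its input, and every other assignment to $\omega_0$. This map is onto $\Omega$, and the inverse images of $G_i$ and $Z$ are $\alpha_i$ and $\beta$. Apply Lemma~\ref{lem.basic}(i) and (iv).
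\end{proof}

\section{Linear and nonlinear systems}\label{sec.linear}

In a linear system, a family generates at most exponentially many sets. We show that in every other system, polynomially many sets can generate a Boolean algebra with exponentially many atoms.

\begin{proposition}\label{prop.upper}
Theoremhood in $\Lambda$ is in 2EXPTIME. If $\Lambda$ is linear over the finite field $\F$, then $\cl(\G)$ lies in the $\F$-span of $\G\cup\{\Omega\}$, and theoremhood is in EXPTIME.
\end{proposition}

\begin{proof}
For a formula of length $n$ there are at most $2^n$ types. On a set $W$ of types, a closure can be computed in time $2^{O(|W|)}$ by trying all valuations of the boundedly many variables in the axioms. So an elimination can be completed in doubly exponential time.

In the linear case, the sets lying in the span form a closed family. Hence $\cl(\G_t)$ has at most $|\F|^{n+1}$ members. To compute it, try each axiom on each tuple of members found so far. Whether some valuation gives the premises these truth sets is checked point by point, and the conclusion is then a fixed linear combination. This takes exponential time.
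\end{proof}

In particular, a logic that is linear over $\F$ proves only Horn formulas that are linear over $\F$. So linearity does not depend on the axiomatization.

Let $B_k$ consist of $k$ points of weight $1$ and $k$ points of weight $-1$. The weight of a subset is the sum of the weights of its points. A subset is \emph{balanced} if its weight is $0$.

\begin{lemma}\label{lem.balanced}
If $\Lambda$ is nonlinear, then for all large $k$ the closure of the balanced subsets of $B_k$ contains all singletons.
\end{lemma}

\begin{proof}
Let $\mathcal{N}_k$ be this closure. It is invariant under weight-preserving permutations, and under adding or removing a balanced set. So membership in $\mathcal{N}_k$ depends only on weight. Let $H_k$ be the set of weights of its members. The map $B_{k+1}\to B_k$ that fixes $B_k$ and sends the two new points to the same old point has weight-preserving inverse images. Hence $H_k\subseteq H_{k+1}$. Complements and disjoint unions now show that $H=\bigcup_kH_k$ is a subgroup of $\mathbb{Z}$, say $H=h\mathbb{Z}$ with $h\geq0$. It suffices to show that $\Lambda$ is linear if $h\neq1$.

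Consider an axiom with premises $\alpha_i$ and conclusion $\beta$. Let $\mu$ give integer weights, with total $0$, to the assignments to its variables. Then
\begin{equation}\label{eq.weights}
\mu(\alpha_i)\in H\text{ for all }i\quad\Longrightarrow\quad\mu(\beta)\in H.
\end{equation}
Indeed, for all large $k$ there is a map from $B_k$ to the assignments whose fibers have the weights given by $\mu$. Under this valuation the premises lie in $\mathcal{N}_k$ when $k$ is large, and so does the conclusion.

If $h=0$, then \eqref{eq.weights} says that every rational vector orthogonal to $1$ and the $\alpha_i$ is orthogonal to $\beta$. So each axiom is linear over $\mathbb{Q}$. There are finitely many axioms, so we may reduce modulo a prime that divides none of the denominators.

If $h\geq2$, let $m$ be a prime divisor of $h$. Suppose that the axiom is not linear over $\F_m$. Then there is an integer weighting $\mu$ such that $m$ divides its total and each $\mu(\alpha_i)$, but not $\mu(\beta)$. Changing one weight by a multiple of $m$ makes the total $0$. Now $(h/m)\mu$ contradicts \eqref{eq.weights}.
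\end{proof}

An \emph{indexed instance} is a succinct instance together with a list of circuits, each computing a partial function $\iota$ from $\Omega$ to some $\{0,1\}^m$. All fibers $\iota^{-1}(j)$ count as further generators. Thus a single circuit supplies exponentially many pairwise disjoint generators.

\begin{lemma}\label{lem.indexed}
If $\Lambda$ is nonlinear, then Lemma~\ref{lem.circuits} holds for indexed instances.
\end{lemma}

\begin{proof}
Fix $d$ such that Lemma~\ref{lem.balanced} applies to $k=2^d$. Replace the fibers of each $\iota$ by the sets $\iota^{-1}(U)$, where $U$ is a subcube of $\{0,1\}^m$ with at most $d$ fixed coordinates. There are polynomially many of these sets, and each is a disjoint union of fibers. It remains to show that their closure $\D$ contains $\iota^{-1}(U)$ for every subcube $U$. We use induction on the number of fixed coordinates.

Suppose that $U$ has more than $d$ fixed coordinates. Free $d+1$ of them to obtain $U'$. Their values split $\iota^{-1}(U')$ into cells $A_w$, for $w\in\{0,1\}^{d+1}$. One of these, say $A_u$, is $\iota^{-1}(U)$. By the induction hypothesis, $\D$ contains $O=\Omega\setminus\iota^{-1}(U')$, and it contains $A_w\cup A_{w'}$ for adjacent $w,w'$.

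Let $w,w'$ have opposite parity, and join them by a shortest path. Both the path and its interior split into adjacent pairs. Taking the difference of the two unions gives $A_w\cup A_{w'}\in\D$. Now identify $\{0,1\}^{d+1}$ with $B_k$ by parity. Map each $A_w$ to $w$, and map $O$ to a vertex other than $u$. The inverse image of every balanced set is in $\D$. Lemmas~\ref{lem.balanced} and~\ref{lem.basic}(i) give $A_u\in\D$.
\end{proof}

\section{Systems excluding $\Delta$X}\label{sec.nox}

Throughout this section $\nvdash\ax{X}$. We simulate an alternating machine using only disjoint unions and their inverses. The main task is to show that the other axioms of $\Lambda$, whatever they are, cannot disturb the simulation.

A \emph{word} is an element of $\{0,1\}^L$, with positions $0,\dots,L-1$. An \emph{isometry} is a map $\pi$ on words given by $(\pi x)_{\sigma(i)}=x_i\oplus u_i$, for a permutation $\sigma$ and a word $u$.

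\begin{definition}
A \emph{triangle system} consists of finitely many predicates on words, some facts $P(x)$, and some \emph{triangles} $((P_1,\pi_1),(P_2,\pi_2),(P_3,\pi_3))$, where the $\pi_h$ are isometries. The triangle says that, for every $x$, any two of $P_1(\pi_1x)$, $P_2(\pi_2x)$, $P_3(\pi_3x)$ imply the third. We write $I(P)$ for the set of $x$ such that $P(x)$ is derivable from the facts.
\end{definition}

Recall that EXPTIME is alternating polynomial space and 2EXPTIME is alternating exponential space~\cite{CKS}. Fix an alternating machine with one binary tape. Suppose that it starts on $w0\cdots0$, where $w$ codes the input, and uses fewer than $L$ cells.

\begin{lemma}\label{lem.machine}
There is a triangle system with a predicate $P_0$ such that the machine accepts iff $w0\cdots0\in I(P_0)$. The numbers of predicates, facts and triangles depend only on the machine. The facts concern the words $0\cdots0$ and $10\cdots0$. Each isometry is a product of boundedly many flips of position $0$ or $1$ and rotations by one step, either of all positions or of positions $1,\dots,L-1$.
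\end{lemma}

\begin{proof}
We first use ordinary rules. For $a\in\{0,1\}$, take the fact $\mathrm{Bit}_a(a0\cdots0)$ and the rules $\mathrm{Bit}_a(x)\leftarrow\mathrm{Bit}_a(\pi x)$, where $\pi$ flips position $1$ or rotates positions $1,\dots,L-1$. They derive $\mathrm{Bit}_a(x)$ exactly when $x_0=a$.

Regard the tape as circular, and keep the head at position $0$. A transition on reading $a$ changes the tape by an isometry: a possible flip of position $0$, followed by a rotation. Use a predicate $\mathrm{Acc}_q$ for each state $q$. For existential $q$, each transition on $a$ to a state $q'$, with isometry $\pi$, gives a rule $\mathrm{Acc}_q(x)\leftarrow\mathrm{Bit}_a(x),\mathrm{Acc}_{q'}(\pi x)$. For universal $q$ there is one rule for each $a$, whose body lists all these transitions. Accepting states are universal states without transitions. These rules define acceptance, and $P_0$ is the predicate of the initial state.

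Using auxiliary predicates and repetitions, give each rule the form $H(x)\leftarrow P_1(\pi_1x),P_2(\pi_2x)$. Replace it by the two triangles
\[
((P_1,\pi_1),(P_2,\pi_2),(R,\mathrm{id}))\quad\text{and}\quad((R,\mathrm{id}),(R,\mathrm{id}),(H,\mathrm{id})),
\]
where $R$ is new. The triangles imply the rule. Conversely, take the least model of the rules and interpret $R(x)$ as $P_1(\pi_1x)\land P_2(\pi_2x)$. Both triangles then hold. So the old predicates keep their extensions.
\end{proof}

We turn a triangle system into a family of sets. Adding trivial triangles, assume that each predicate occurs in a triangle. Let $r\geq2$ bound the number of premises in the axioms of $\Lambda$.

\paragraph{Sites and links.}
For each predicate $P$ take a \emph{site}, its \emph{center}. For each triangle $\tau$ and $h\in\{1,2,3\}$, attach to the center of $P_h$ a new path of $r+2$ edges. Its vertices are also sites, and its far end is the \emph{port} $\tau_h$. The sites form a forest with one tree for each predicate. A path between distinct ports has at least $2r+4$ edges.

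A \emph{link} is an edge of this forest or a triangle. An edge has one \emph{source} and one \emph{target}, in an arbitrary orientation. A triangle $\tau$ has the sources $\tau_1,\tau_2$ and the target $\tau_3$. Two distinct sites share at most one link. Any set of sites that pairwise share links lies in a single link.

\paragraph{Tokens and moves.}
A \emph{track} $j$ is a tuple of $2r$ positions. Write $x^j$ for the corresponding tuple of bits of $x$. It belongs to the set $A=\{0,1\}^{2r}$ of \emph{symbols}. Any $2r$ distinct words have distinct symbols on some track, since adding a suitable position always splits a class of words not yet distinguished. An isometry acts on pairs by $\pi(j,a)=(\sigma j,a\oplus u^j)$. It sends the pairs $(j,x^j)$ of $x$ to those of $\pi x$.

A \emph{token} is a triple $(b,j,a)$ of a site, a track and a symbol. For a site $b$ of a link $\ell$, put
\[
b[j,a]_\ell=\begin{cases}(b,j,a)&\text{if $\ell$ is an edge,}\\(b,\pi_h(j,a))&\text{if $\ell$ is a triangle $\tau$ and $b=\tau_h$.}\end{cases}
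\]
Two tokens are \emph{compatible} if they are $b[j,a]_\ell$ and $b'[j',a']_\ell$ for one link $\ell$, where either $j\neq j'$ or $b,b'$ are distinct sources of $\ell$.

A \emph{move} is a triple $e=(\ell,j,a)$ of a link, a track and a symbol. Let $\In(e)$ be the set of tokens $b[j,a]_\ell$ with $b$ a source. Let $\Out(e)$ be the singleton of $b[j,a]_\ell$ with $b$ the target. No token of $\In(e)$ is compatible with the token of $\Out(e)$. Two moves are \emph{compatible} if they have the same link and different tracks. In that case every token of one is compatible with every token of the other.

\paragraph{Configurations.}
Choose a link $\ell$ with target $b$, a word $x_i$ for each source $b_i$, and a set $M$ of tracks. If there are two sources, require $x_1^j=x_2^j$ for $j\in M$. These data describe the \emph{configuration}
\[
\{b[j,x_1^j]_\ell\mid j\in M\}\ \cup\ \bigcup_i\{b_i[j,x_i^j]_\ell\mid j\notin M\}.
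\]
Its tokens are pairwise compatible. A description on an edge in the tree of $P$ is \emph{good} if $x_1\in I(P)$. For a triangle, put $S_h=\{x\mid\pi_hx\in I(P_h)\}$. A description on it is \emph{good} if
\[
(x_1\in S_1\text{ and }x_2\in S_2)\quad\text{or}\quad x_1=x_2\in S_3.
\]
A configuration is good if it has a good description. We write $[b,x]$ for the configuration $\{(b,j,x^j)\mid j\text{ a track}\}$.

\paragraph{The sets.}
Put $\kappa=(2r+3)|A|$. A \emph{token test} is a set of at most $\kappa$ pairwise incompatible tokens. A \emph{move test} is a set of at most $\kappa$ pairwise incompatible moves. Let $\Omega$ be the set of all tests. The empty test, which is of both kinds, is denoted by $o$. For a set $C$ of pairwise compatible tokens and a move $e$, define
\begin{align*}
\widehat{C}&=\{\text{token tests that meet }C\},\\
G_e&=\{\text{token tests that meet $\Out(e)$ but not $\In(e)$}\}\cup\{\text{move tests containing }e\},\\
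H_e&=\{\text{token tests that meet $\In(e)$ but not $\Out(e)$}\}\cup\{\text{move tests containing }e\}.
\end{align*}
A test meets a pairwise compatible set at most once. Hence $G_e\cup H_e$ and $G_{e'}\cup H_{e'}$ are disjoint for compatible $e,e'$. For the same reason, if $C\supseteq\In(e)$ and $C'=(C\setminus\In(e))\cup\Out(e)$ are configurations, then
\begin{equation}\label{eq.move}
\widehat{C}\sqcup G_e=\widehat{C'}\sqcup H_e .
\end{equation}
Both sides consist of the token tests meeting $C\cup C'$ and the move tests containing $e$.

Let $\D_0$ consist of all sets of the form
\[
\widehat{C}\sqcup\bigsqcup_{e\in E}\Gamma_e ,
\]
where $C$ is a good configuration or empty, $E$ is a possibly empty set of pairwise compatible moves, and $\Gamma_e\in\{G_e,H_e\}$. No member of $\D_0$ contains $o$. Let $\D$ consist of the members of $\D_0$ and their complements.

\begin{lemma}\label{lem.closed}
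$\D$ is closed.
\end{lemma}

\begin{proof}
Say that a function $X:\Omega\to\mathbb{Z}$ satisfies the \emph{equation} $\omega_1+\omega_2\approx\omega_3+\omega_4$ if $X(\omega_1)+X(\omega_2)=X(\omega_3)+X(\omega_4)$. By Prop.~\ref{prop.square}(i) and Lemma~\ref{lem.basic}(i), the sets satisfying a given equation form a closed family.

Consider an instance of an axiom with premises in $\D$ and conclusion $Z$. Then $Z$ satisfies every equation that all the premises satisfy. We use only this property, which is unaffected by complements. So assume that the premises are in $\D_0$ and that $o\notin Z$. We show that $Z\in\D_0$.

Write the premises in the form defining $\D_0$. Let $\mathcal{C}$ be the set of good configurations that occur, each with a fixed good description. Let $\mathcal{E}$ be the set of moves that occur. Thus $|\mathcal{C}|\leq r$, and $\mathcal{E}$ is a union of at most $r$ pairwise compatible sets. Call an equation \emph{known} if it is satisfied by $\widehat{D}$ for all $D\in\mathcal{C}$, and by $G_e$ and $H_e$ for all $e\in\mathcal{E}$. The premises are sums of these functions, so $Z$ satisfies all known equations.

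\medskip\noindent\emph{Step 1: removing the moves.}
Put $E=\{e\mid Z(\{e\})=1\}$. For $e\notin\mathcal{E}$ the equation $\{e\}+o\approx o+o$ is known, so $E\subseteq\mathcal{E}$. For a move test $F$ and $e\in F$, the equation $\{e\}+(F\setminus\{e\})\approx F+o$ is known. Hence $Z(F)=|F\cap E|$. Since $Z\leq1$, the moves in $E$ are pairwise compatible.

Let $\theta\sqcup\eta$ be a token test. Let $F$ be the set of $e\in\mathcal{E}$ such that one of $\theta,\eta$ meets $\In(e)$ and the other meets $\Out(e)$. These moves are pairwise incompatible, so there are at most $r$ of them, and $F$ is a move test. The equation
\begin{equation}\label{eq.add}
\theta+\eta\approx(\theta\cup\eta)+F
\end{equation}
is known. It clearly holds for each $\widehat{D}$. For $G_e$ and $H_e$ with $e\in F$, both sides have the value $1$. For $e\in\mathcal{E}\setminus F$, one of $\theta,\eta$ misses $\In(e)\cup\Out(e)$, and again the two sides agree.

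Let $e\in E$ and $\Out(e)=\{t\}$. Applying \eqref{eq.add} to singletons gives $Z(\{s\})+Z(\{t\})\geq1$ for each $s\in\In(e)$. Put $\Gamma_e=G_e$ if $Z(\{t\})=1$, and $\Gamma_e=H_e$ otherwise. Consider the integer-valued function
\[
Y=Z-\sum_{e\in E}\Gamma_e .
\]
It satisfies all known equations and vanishes on move tests. By the choice of the disjoint sets $\Gamma_e$, it takes only the values $0$ and $1$ on singleton token tests. Put $C=\{t\mid Y(\{t\})=1\}$. By \eqref{eq.add}, $Y(\theta)=|\theta\cap C|$ for all token tests $\theta$. As $Y\leq1$, the tokens of $C$ are pairwise compatible. Therefore $Y=\widehat{C}$ and $Z=\widehat{C}\sqcup\bigsqcup_{e\in E}\Gamma_e$. Assume that $C\neq\emptyset$. It remains to show that $C$ is a good configuration.

Call a token test \emph{neutral} if, for each $e\in\mathcal{E}$, it meets both or neither of $\In(e)$ and $\Out(e)$. Such a test lies in no $G_e$ or $H_e$ with $e\in\mathcal{E}$. Since $\widehat{C}$ satisfies the known equations, we have:
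\begin{itemize}
\item[$(*)$] If two neutral tests meet the same members of $\mathcal{C}$, then $C$ meets both or neither of them.
\end{itemize}
One of the two tests may be $o$.

\medskip\noindent\emph{Step 2: localizing.}
The sites of $C$ lie in one link $\ell_0$. Choose $\ell_0$ to be an edge if $C$ uses only one site. Call an edge \emph{active} if it is $\ell_0$, or the link of a move in $\mathcal{E}$, or the link of a member of $\mathcal{C}$. There are at most $2r+1$ active edges. A \emph{zone} is a connected component of the graph of all sites and the active edges. Because ports are far apart, the zones of distinct ports are distinct and are not joined by any edge.

Suppose first that $\ell_0$ is a triangle $\tau$, or an edge whose zone contains a port of a triangle $\tau$. Let $z_h$ be the zone of $\tau_h$, and take $\pi_h$ and $S_h$ from $\tau$. In the remaining case, $\ell_0$ is an edge in the tree of some $P$, and its zone has no port. Let $z_1$ be that zone, put $z_2=z_3=\emptyset$ and $\pi_h=\mathrm{id}$, and put $S_1=I(P)$ and $S_2=S_3=\emptyset$. In both cases the sites of $C$ lie in $z_1\cup z_2\cup z_3$, and a word in two of the sets $S_h$ is in the third.

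For $i\in\{1,2\}$, a track $j$ and $B\subseteq A$, put
\[
\theta_i(j,B)=\{(b,\pi_h(j,a))\mid h\in\{i,3\},\ b\in z_h,\ a\in B\}.
\]
This is a token test. Indeed, the two zones have at most $2r+3$ sites together. Its tokens in one zone have the same track and are incompatible. Its tokens in different zones share a link only at $\tau_i$ and $\tau_3$, where they are incompatible too. The test is also neutral. A move on an active edge stays in one zone and keeps its track and symbol. For a move $e=(\tau,j',a)$, the test meets each of $\In(e)$ and $\Out(e)$ exactly when $j'=j$ and $a\in B$. Other triangles have no ports in these zones.

\medskip\noindent\emph{Step 3: reading words.}
Say that a set of tokens has the word $x$ as its \emph{$i$th reading} if, for all $j$ and $B$, it meets $\theta_i(j,B)$ exactly when $x^j\in B$. Its $i$th reading is $\star$ if it meets none of these tests. Each member of $\mathcal{C}$ has two readings. On an edge of $z_1$, $z_2$ or $z_3$ they are, respectively, $(x,\star)$ with $x\in S_1$, $(\star,x)$ with $x\in S_2$, or $(x,x)$ with $x\in S_3$. On $\tau$ they are the two words of its description. Elsewhere they are $(\star,\star)$. In every case the pair $(\rho_1,\rho_2)$ satisfies
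\begin{equation}\label{eq.adm}
(\rho_1\in S_1\cup\{\star\}\text{ and }\rho_2\in S_2\cup\{\star\})\quad\text{or}\quad\rho_1=\rho_2\in S_3 .
\end{equation}

Let $U$ be the set of words among these readings. As $|U|\leq2r$, there is a track $k$ on which they have distinct symbols. For all $j$ and $B$, the tests
\[
\theta_i(j,B)\quad\text{and}\quad\theta_i(k,\{x^k\mid x\in U,\ x^j\in B\})
\]
meet the same members of $\mathcal{C}$. Now $C$ meets $\theta_i(k,\{x^k\mid x\in U\})$ at most once. If it does not meet it, then by $(*)$ its $i$th reading is $\star$. If it does, the common token determines a word $x\in U$, and by $(*)$ its $i$th reading is $x$.

The readings $(\rho_1,\rho_2)$ of $C$ also satisfy \eqref{eq.adm}. For suppose that $\rho_i$ is a word $x\notin S_i$. By $(*)$, applied to $\theta_i(k,\{x^k\})$ and $o$, some member of $\mathcal{C}$ has $i$th reading $x$. So $x\in S_3$ by \eqref{eq.adm}. Then $x$ is in neither $S_1$ nor $S_2$, since otherwise it would be in all three sets. By \eqref{eq.adm} again, $\theta_1(k,\{x^k\})$ and $\theta_2(k,\{x^k\})$ meet the same members of $\mathcal{C}$. Hence $\rho_1=\rho_2=x$ by $(*)$.

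Finally, $C$ meets each $\theta_i(j,A)$ at most once, and these tests cover $C$. Suppose that $\ell_0$ is an edge in $z_h$. Then the readings are $(x,\star)$, $(\star,x)$ or $(x,x)$, according as $h$ is $1$, $2$ or $3$. So $C$ is a configuration on $\ell_0$ with the word $\pi_hx$, and \eqref{eq.adm} gives $x\in S_h$. Suppose instead that $\ell_0=\tau$. Then $C$ uses at least two ports, so both readings are words $x_1,x_2$. For each $j$, either $C$ contains $\tau_3[j,x_1^j]_\tau$ and $x_1^j=x_2^j$, or it contains $\tau_1[j,x_1^j]_\tau$ and $\tau_2[j,x_2^j]_\tau$. It has no other tokens. In both cases $C$ is a good configuration.
\end{proof}

Let $\G$ consist of all $G_e$ and $H_e$, and of the sets $\widehat{[c,x]}$ for the facts $P(x)$, where $c$ is the center of $P$.

\begin{lemma}\label{lem.simulation}
If $c$ is the center of $P$, then $\widehat{[c,x]}\in\cl(\G)$ iff $x\in I(P)$.
\end{lemma}

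\begin{proof}
We have $\G\subseteq\D$, so $\cl(\G)\subseteq\D$. Suppose that $\widehat{[c,x]}\in\D$. This set contains no move test, not even $o$. So it equals $\widehat{C}$ for a good $C$, and singleton tests show that $C=[c,x]$. A center is not a port, so the good description is on an edge, and $x\in I(P)$.

Conversely, by \eqref{eq.move} and Lemma~\ref{lem.basic}(ii), a move between configurations does not affect whether their sets are in $\cl(\G)$. Moving one track at a time, we see that the condition $\widehat{[b,x]}\in\cl(\G)$ is the same for all sites $b$ in the tree of $P$. Interpret $P(x)$ by this condition. The facts then hold. For a triangle $\tau$, the configuration with $x_1=x_2=x$ and $M=\emptyset$ has the set
\[
\widehat{[\tau_1,\pi_1x]}\sqcup\widehat{[\tau_2,\pi_2x]},
\]
and moves lead from it to $[\tau_3,\pi_3x]$. By Lemma~\ref{lem.basic}(ii), the triangle holds as well. So the interpretation includes $I$.
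\end{proof}

\begin{theorem}\label{thm.nox}
Let $\Lambda$ be a Dynkin logic with $\nvdash\ax{X}$. Theoremhood is EXPTIME-complete if $\Lambda$ is linear, and 2EXPTIME-complete otherwise. Hardness holds for Horn formulas.
\end{theorem}

\begin{proof}
The upper bounds are in Prop.~\ref{prop.upper}. For the lower bounds, apply the construction to the system of Lemma~\ref{lem.machine} with $L=2^n$. The numbers of sites and symbols, and the bound $\kappa$, are constants. So tests have codes of length $O(n)$. Membership in $\Omega$, in the sets for the facts, and in the goal $\widehat{[c,w0\cdots0]}$ for the center $c$ of $P_0$, is decidable in time polynomial in $n+|w|$. Take $\omega_0=o$.

For fixed $\ell$ and $a$, the sets $G_{(\ell,j,a)}$ are pairwise disjoint. From a test one can compute the track $j$, if any, whose set contains it, since each element of the test offers at most one candidate. The same holds for the sets $H_{(\ell,j,a)}$. Thus we can compute an indexed instance in time polynomial in $n+|w|$. By Lemma~\ref{lem.simulation}, it is positive iff the machine accepts.

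For a polynomial-space machine, $n$ is logarithmic, so all fibers can be listed and Lemma~\ref{lem.circuits} applies. For an exponential-space machine, $n$ is polynomial, and Lemma~\ref{lem.indexed} applies when $\Lambda$ is nonlinear.
\end{proof}

\section{Systems including $\Delta$X}\label{sec.x}

We begin with the two cases that stay within PSPACE.

\begin{theorem}\label{thm.conp}
If $\vdash\Delta p\to\Delta q$, or if $\Lambda$ is linear and $\vdash\ax{X}$, then theoremhood is coNP-complete.
\end{theorem}

\begin{proof}
Full power sets are closed, so the $\Delta$-free theorems are exactly the tautologies. This gives hardness.

If $\vdash\Delta p\to\Delta q$, then $t$ is refuted iff $\G_t\neq\emptyset$ and $t$ falsifies some $\Delta\psi$. This does not depend on $W$, so a single type certifies unprovability.

In the other case the field is $\F_2$, and for $\G\neq\emptyset$ the family $\cl(\G)$ is the span of $\G\cup\{\Omega\}$. Let $W$ be stable and let $t\in W$ falsify $\phi$. Regard types as vectors over $\F_2$ with an additional coordinate $1$. Choose a basis $W'\subseteq W$ of their span with $t\in W'$. Every linear relation between $1$ and the truth sets that holds on $W'$ also holds on $W$. So $W'$ is stable. It has linear size, and its stability can be checked by Gaussian elimination.
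\end{proof}

\begin{theorem}\label{thm.pspace}
If $\vdash\ax{C}$ and $\nvdash\Delta p\to\Delta q$, then theoremhood is PSPACE-complete.
\end{theorem}

\begin{proof}
We use Prop.~\ref{prop.square}(iii). A set lies outside a finitely generated field iff it separates two points that no generator separates.

A \emph{$d$-type} is a type defined only on the subformulas of modal depth at most $d$. Call every $0$-type \emph{viable}. Call a $(d+1)$-type $t$ viable in either of two cases:
\begin{itemize}
\item $\nvdash\Delta\top$ and $t$ makes no $\Delta\chi$ true;
\item for each $\Delta\psi$ that $t$ makes false, there are two viable $d$-types that differ on $\psi$ and agree on all $\chi$ with $t(\Delta\chi)=1$.
\end{itemize}
By induction, restrictions of members of a stable set are viable. Conversely, take as states all pairs $(d,t)$ with $t$ a viable $d$-type, with the valuation given by $t$. Let $N(0,t)$ be the power set. Let $N(d+1,t)$ be empty in the first case. Otherwise let it consist of the sets that separate none of the chosen pairs of witnesses. These families are closed, and by induction $(d,t)$ satisfies exactly the subformulas of depth at most $d$ that $t$ makes true. Thus $\phi$ is unprovable iff a viable type falsifies it. Viability can be decided recursively in polynomial space.

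For hardness, take a quantified Boolean formula $\mathsf{Q}_1p_1\cdots\mathsf{Q}_np_n\,\psi$ and a new variable $q$. Put $\phi_n=\psi$ and
\begin{align*}
\phi_{i-1}={}&\Delta p_i\land\Delta(q\land\neg\phi_i)\land\bigl(\nabla(q\land p_i)\circ_i\nabla(q\land\neg p_i)\bigr)\\
&\land\bigwedge_{h<i}\bigl((p_h\to\Delta(q\land\neg p_h))\land(\neg p_h\to\Delta(q\land p_h))\bigr),
\end{align*}
where $\circ_i$ is $\land$ if $\mathsf{Q}_i=\forall$ and $\lor$ otherwise. The formula $\phi_0$ has polynomial length. Call $v\in\{0,1\}^i$ \emph{winning} if it makes $\mathsf{Q}_{i+1}p_{i+1}\cdots\mathsf{Q}_np_n\,\psi$ true.

Suppose that $\phi_{i-1}\land\nabla(q\land l)$ holds at a state $s$ with $N(s)$ closed, where $l$ is $p_i$ or $\neg p_i$. Then some state satisfies $q\land l\land\phi_i$ and agrees with $s$ on $p_1,\dots,p_{i-1}$. Otherwise the truth set of $q\land l$ would be the intersection of that of $l$ with a union of members of the field $N(s)$. By downward induction, any state satisfying $\phi_i$ in a model with closed families gives winning values to $p_1,\dots,p_i$.

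Conversely, take states $(v,b)$ with $v\in\{0,1\}^{\leq n}$ and $b\in\{0,1\}$. Let $q$ have the value $b$, and let $p_h$ be true iff $h\leq|v|$ and $v_h=1$. Let $N(v,b)$ consist of the sets that do not separate $(va,0)$ from $(va,1)$ for any winning one-bit extension $va$. By downward induction, $\phi_i$ holds at $(v,1)$ for every winning $v$ of length $i$. Hence, by Lemmas~\ref{lem.basic}(iii) and~\ref{lem.types}, $\vdash\neg\phi_0$ iff the quantified formula is false.
\end{proof}

For the remaining case, assume that $\Lambda$ is nonlinear, $\vdash\ax{X}$ and $\nvdash\ax{C}$. Sums are now taken over $\F_2$. We extract a hard constraint satisfaction problem from the axioms of $\Lambda$.

A \emph{structure} $\bA$ is a finite set $A$ with a relation $Q\subseteq A^4$ and a marked tuple $(a_1,\dots,a_{2k})$. Here $k$ is a fixed number to which Lemma~\ref{lem.balanced} applies. Homomorphisms preserve $Q$ and the marked tuple, and $\bA\to\bB$ means that one exists. Put
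\begin{align*}
V(\bA)&=\{F:A\to\F_2\mid F(a)+F(b)+F(c)+F(d)=0\text{ for all }(a,b,c,d)\in Q\},\\
V_0(\bA)&=\{F\in V(\bA)\mid F(a_1)+\dots+F(a_{2k})=0\}.
\end{align*}
By Prop.~\ref{prop.square}(ii) and Lemma~\ref{lem.basic}(i), $V(\bA)$ is closed. We say that $\bA$ \emph{leaks} if $V_0(\bA)$ is not closed. Since the codimension is at most one, this means that $\cl(V_0(\bA))=V(\bA)\neq V_0(\bA)$. By Lemma~\ref{lem.basic}(i), if $\bA\to\bB$ and $\bB$ leaks, then $\bA$ leaks.

\begin{lemma}\label{lem.template}
There is a leaking structure $\bT$ with the following properties.
\begin{itemize}
\item[(i)] If $\bT\to\bA$, then $\bA$ leaks iff $\bA\to\bT$.
\item[(ii)] Every endomorphism of $\bT$ is an automorphism.
\item[(iii)] Its domain $T$ is a subset of an $\F_2$-vector space, and its relation consists of all quadruples in $T$ with sum $0$.
\item[(iv)] $T$ is not closed under $x+y+z$.
\end{itemize}
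\end{lemma}

\begin{proof}
The set $B_k$, with all its points marked and $Q=\emptyset$, leaks by Lemma~\ref{lem.balanced}. If $\bA$ leaks, then $V_0(\bA)$ violates some axiom under some valuation. Regard this valuation as a map from $A$ to the assignments to the variables of the axiom. The image of $\bA$ under this map also leaks. So every leaking structure maps to a leaking structure of bounded size.

Call a leaking $\bT$ \emph{maximal} if every leaking $\bA$ with $\bT\to\bA$ satisfies $\bA\to\bT$. Up to isomorphism there are finitely many structures of bounded size, so a maximal structure exists. Every leaking structure to which it maps is again maximal. Choose a maximal $\bT$ with as few points as possible.

Map $T$ into the dual space of $V(\bT)$ by evaluation, and give the image all quadruples with sum $0$. Composition with this surjection identifies the spaces $V$ and $V_0$ of the new structure with those of $\bT$. So the new structure leaks by Lemma~\ref{lem.basic}(i). It is maximal and has no more points, so we may take it for $\bT$. This gives (i) and (iii).

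The image of an endomorphism maps into $\bT$, so it leaks and is maximal. Hence each endomorphism is onto. Some power of it is then the identity, which gives (ii).

If (iv) failed, then $b=a_2+\dots+a_{2k}$ would be in $T$, and every $F\in V(\bT)$ would satisfy $F(b)=F(a_2)+\dots+F(a_{2k})$. So $V_0(\bT)$ would be obtained from $V(\bT)$ by imposing the quadruple $(a_1,b,b,b)$. It would then be closed, a contradiction.
\end{proof}

A \emph{polymorphism} of $(T,Q)$ is a map $f:T^I\to T$, with $I$ finite and nonempty, that preserves $Q$, where $Q$ is interpreted coordinatewise on $T^I$. It is \emph{idempotent} if $f(x,\dots,x)=x$. It is \emph{cyclic} if it is invariant under a cyclic shift of its arguments. For $\sigma:I\to J$ put $f^\sigma(y)=f(y\circ\sigma)$. The following combines Taylor's theorem~\cite{Taylor} with the cyclic term theorem~\cite{BK}.

\begin{fact}\label{fact.cyclic}
Let $(T,Q)$ be a finite relational structure. Suppose that for some prime $m>|T|$ it has no idempotent cyclic polymorphism of arity $m$. Then one can assign to each idempotent polymorphism $f:T^I\to T$ an index $\xi(f)\in I$ so that $\xi(f^\sigma)=\sigma(\xi(f))$ for all $\sigma:I\to J$.
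\end{fact}

\begin{lemma}\label{lem.nocyclic}
The structure $(T,Q)$ of Lemma~\ref{lem.template} has no idempotent cyclic polymorphism of odd arity $m\geq3$.
\end{lemma}

\begin{proof}
Split the arguments of a polymorphism $f$ into two blocks. By Lemma~\ref{lem.template}(iii),
\[
f(x,y)+f(x',y)+f(x,y')+f(x',y')=0 .
\]
Fix $t\in T$. If $f$ is idempotent, this gives by induction $f(x_1,\dots,x_m)=t+\sum_if_i(x_i)$, where $f_i(x)=t+f(t,\dots,t,x,t,\dots,t)$ with $x$ in place $i$. If $f$ is also cyclic, then all $f_i$ coincide. Since $m$ is odd, idempotence gives $f_i(x)=t+x$, and so $f=x_1+\dots+x_m$. But then $x+y+z=f(x,y,z,\dots,z)\in T$, contrary to Lemma~\ref{lem.template}(iv).
\end{proof}

\begin{theorem}\label{thm.nexp}
If $\Lambda$ is nonlinear, $\vdash\ax{X}$ and $\nvdash\ax{C}$, then theoremhood is NEXPTIME-complete. Hardness holds for Horn formulas.
\end{theorem}

\begin{proof}
\emph{Upper bound.} To obtain $\cl(\G)$ for nonempty $\G$, start from the span of $\G\cup\{\Omega\}$. Repeatedly add the conclusion of a violated instance of an axiom, and take the span. There are at most $|\Omega|$ steps, since the dimension grows. So membership in $\cl(\G)$ has a certificate that can be checked in time polynomial in $|\Omega|+|\G|$. Guess an elimination together with a certificate for each deletion, and apply Lemma~\ref{lem.types}.

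\medskip\noindent\emph{The structure.}
We reduce from succinct 3SAT, in which a circuit computes the three literals of a clause from its index. This problem is NEXPTIME-complete~\cite{PY}. Replace each variable by copies $v^1,v^2,v^3$ of three \emph{sorts}, use sort $h$ in the $h$th literal of each clause, and add the clauses $v^1\to v^2$, $v^2\to v^3$, $v^3\to v^1$. In the resulting formula $\Phi$, each clause has two or three variables, all of different sorts.

For a variable $v$ put $I_v=\{0,1\}$. For a clause $c$, let $I_c$ be the set of satisfying assignments to its variables. If $v$ occurs in $c$, let $\sigma_{cv}:I_c\to I_v$ be evaluation at $v$. Let $\bA$ be the disjoint union of $\bT$, with its marked tuple, and of one power $T^{I_v}$ or $T^{I_c}$ for each variable and each clause. To \emph{tie} two points $a,b$ means to add the quadruple $(a,b,b,b)$. This forces equal values under members of $V(\bA)$ and under homomorphisms to $\bT$. Tie each $t\in T$ to the constant tuple $t$ in each $T^{I_v}$. Tie each $y\in T^{I_v}$ to $y\circ\sigma_{cv}\in T^{I_c}$ whenever $v$ occurs in $c$.

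If $\bA$ leaks, then $\Phi$ is satisfiable. Indeed, by Lemma~\ref{lem.template}(i) and (ii) there is a homomorphism $\bA\to\bT$ that is the identity on $T$. Its restrictions $f_v$ and $f_c$ to the powers are idempotent polymorphisms, and $f_v=f_c^{\sigma_{cv}}$. By Fact~\ref{fact.cyclic} and Lemma~\ref{lem.nocyclic}, the assignment $v\mapsto\xi(f_v)$ agrees on each clause $c$ with $\xi(f_c)\in I_c$.

\medskip\noindent\emph{The generators.}
For $F\in V(\bT)$ and any assignment $s$ to the variables of $\Phi$, define $F^s$ on $\bA$ as follows. On $T$ it is $F$. On $T^{I_v}$ it is $y\mapsto F(y_{s(v)})$. On $T^{I_c}$ put
\[
F^s(x)=\begin{cases}F(x_{s|c})&\text{if $s$ satisfies $c$,}\\ \sum_{i\in I_c}F(x_i)&\text{otherwise.}\end{cases}
\]
Then $F^s\in V(\bA)$. Only the ties at a falsified clause need checking. Among all assignments to the variables of $c$, each value of $v$ occurs an even number of times. The only one missing from $I_c$ is $s|c$. So the sum at $y\circ\sigma_{cv}$ is $F(y_{s(v)})$, as required.

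Let $0$ be the assignment making all variables false, and let $1_v$ make only $v$ true. Let $\G$ consist of
\begin{itemize}
\item[(1)] the functions $F^0$ for $F\in V_0(\bT)$;
\item[(2)] the functions $F^{1_v}+F^0$ for $F\in V(\bT)$ and all variables $v$;
\item[(3)] all members of $V(\bA)$ whose support lies in a single $T^{I_c}$.
\end{itemize}
Fix $F_*\in V(\bT)\setminus V_0(\bT)$ and take the goal $Z=F_*^0$. Then $\G\subseteq V_0(\bA)$ and $Z\notin V_0(\bA)$. So if $Z\in\cl(\G)$, then $\bA$ leaks and $\Phi$ is satisfiable.

For the converse, observe that for any $F\in V(\bT)$ and any $s$, the function
\[
F^s+F^0+\sum_{s(v)=1}(F^{1_v}+F^0)
\]
lies in $V(\bA)$ and vanishes on $T$ and on every $T^{I_v}$. Its restriction to any $T^{I_c}$, extended by zero, is therefore of kind (3). Hence $F^s+F^0\in\cl(\G)$. Now let $s$ satisfy $\Phi$. Then $F^s=F\circ h_s$ for a map $h_s$ from $\bA$ to $T$, made of the identity and projections. We have $F\circ h_s\in\cl(\G)$ for all $F\in V_0(\bT)$. Since $\bT$ leaks, Lemma~\ref{lem.basic}(i) gives $F_*^s\in\cl(\G)$, and so $Z\in\cl(\G)$.

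\medskip\noindent\emph{Succinctness.}
The structure $\bT$ is fixed. A point outside $T$ is coded by the index of a variable or clause and boundedly many further bits. Take $\omega_0\in T$. The goal and the boundedly many generators of kind (1) have circuits of polynomial size, computable from the input.

The support of $F^{1_v}+F^0$ lies in the powers for $v$ and for the clauses containing $v$. So for a fixed $F$ and a fixed sort, the generators of kind (2) are pairwise disjoint, and the relevant $v$ can be computed from a point. The generators of kind (3) for $c$ depend only on the length and the signs of $c$. So they form boundedly many pairwise disjoint families indexed by clauses. We thus obtain an indexed instance in polynomial time, and Lemma~\ref{lem.indexed} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
If $\vdash\Delta p\to\Delta q$, then $\vdash\ax{C}$. If $\vdash\ax{C}$, then $\vdash\ax{X}$, and $\Lambda$ is nonlinear by Prop.~\ref{prop.upper}. So exactly one row applies. The complexities are given by Theorems~\ref{thm.nox}, \ref{thm.conp}, \ref{thm.pspace} and~\ref{thm.nexp}.

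By Lemma~\ref{lem.basic}(iv), the provability of the three formulas can be tested on a four-element set. Linearity asks whether finitely many integer systems of linear equations are all solvable modulo some prime. The ranks of their coefficient matrices and augmented matrices are the same modulo all primes that divide none of their nonzero minors. So it suffices to test the finitely many other primes and one of these.
\end{proof}

The five examples are displayed below. Arrows lead to stronger systems.
\[
\xymatrix@C=1.6pc{
{\begin{array}{c}\Dy+\ax{S}\\ \mathrm{2EXPTIME}\end{array}}\ar[r]&
{\begin{array}{c}\Dy+\ax{X}+\ax{S}\\ \mathrm{NEXPTIME}\end{array}}\ar[r]&
{\begin{array}{c}\mathbf{ECZ}^\Delta\\ \mathrm{PSPACE}\end{array}}\\
{\begin{array}{c}\Dy\\ \mathrm{EXPTIME}\end{array}}\ar[u]\ar[r]&
{\begin{array}{c}\Dy+\ax{X}\\ \mathrm{coNP}\end{array}}\ar[u]&
}
\]

\begin{remark}\
\begin{enumerate}
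\item There are infinitely many Dynkin logics below $\mathbf{ECZ}^\Delta$. For a prime $m$, code the subsets of $B_{m+1}$ by $\Delta$-free formulas. Take the Horn axiom whose premises are the balanced sets and whose conclusion has weight $m$. Over any field, the balanced sets span the hyperplane of weight zero. So this axiom is linear in characteristic $m$ only, and by Prop.~\ref{prop.upper} different primes give different logics. Every field of sets obeys these axioms, since the balanced sets separate points.
\item By the hierarchy theorems, the logics in row (e) are not in EXPTIME, and so not in PSPACE. Thus the tractability hypothesis of the PSPACE theorem in~\cite{SP} cannot be met for $\Dy+\ax{S}$, although this logic has only three modal axioms, all of rank one.
\end{enumerate}
\end{remark}

\section{Reflection: where do the five classes come from?}\label{sec.reflection}

Underneath the logic lies a problem with no modalities. In the \emph{generation problem} for $\Lambda$, we are given a finite set $\Omega$, a nonempty family $\G$ and a set $Z$, all listed explicitly. We ask whether $Z\in\cl(\G)$. This is a version, for partial Boolean operations, of the subpower membership problem of universal algebra. For total operations that problem can be EXPTIME-complete~\cite{Kozik}, and it has been classified for commutative semigroups~\cite{BKMS}. Hirsch and McLean~\cite{HM} study the partial operation of disjoint union with regard to representability and validity.

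\begin{corollary}\label{cor.generation}
The generation problem for a Dynkin logic is in P in rows (a) and (b), NP-complete in row (d), and EXPTIME-complete in rows (c) and (e).
\end{corollary}

\begin{proof}
In rows (a) and (b) the closure is the power set, a linear span, or a generated field. The other upper bounds appear in the proofs of Thm.~\ref{thm.nexp} and Prop.~\ref{prop.upper}. For NP-hardness, apply the construction of Thm.~\ref{thm.nexp} to an explicit instance of 3SAT. For EXPTIME-hardness, use Lemma~\ref{lem.simulation} with polynomial $L$. Tests have bounded size, so $\Omega$ is then of polynomial size.
\end{proof}

So two separate features are at work. The axioms $\ax{X}$ and $\ax{C}$ limit the length of derivations: under $\ax{X}$ the dimension measures progress, and under $\ax{C}$ two points witness every failure. Nonlinearity determines whether a short formula can supply exponentially many independent generators. When it can, and $\ax{C}$ is unprovable, the logic is one exponential harder than its generation problem. This turns NP into NEXPTIME and EXPTIME into 2EXPTIME.

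\section{Concluding Discussions}\label{sec.concl}

We have found the exact complexity of every extension of $\mathbf{E}^\Delta+\ax{C}'$ by finitely many Horn formulas. The result also shows how much work monotonicity does in the usual calculi. By the Appendix of~\cite{Fan}, adding the axiom $\Delta\phi\to\Delta(\phi\lor\psi)\lor\Delta(\neg\phi\lor\chi)$ to a Dynkin logic makes $\ax{C}$ provable. By Prop.~\ref{prop.square}(iii) and Lemma~\ref{lem.basic}, the whole family then collapses to $\mathbf{R}^\Delta$, $\mathbf{K}^\Delta$, and the two systems given by $\Delta p\to\Delta q$ and by $\Delta p$.

The theorem does not cover infinite sets of axioms, axioms that are not Horn formulas in our sense, or systems without $\ax{C}'$. The last restriction seems the most interesting one to remove. Both the simulation in Section~\ref{sec.nox} and the group of weights in Lemma~\ref{lem.balanced} depend on disjoint unions. We do not know whether finitely many Horn axioms over $\mathbf{E}^\Delta$ alone can produce a complexity outside the five found here.

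\begin{thebibliography}{99}

\bibitem{BDH} Z.~Bakhtiari, H.~van Ditmarsch, and H.~H. Hansen. Neighbourhood contingency bisimulation. In \emph{Indian Conference on Logic and Its Applications}, pages 48--63, 2017.

\bibitem{BBKO} L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v{s}al. Algebraic approach to promise constraint satisfaction. \emph{Journal of the ACM}, 68(4), 2021.

\bibitem{BK} L.~Barto and M.~Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science}, 8(1), 2012.

\bibitem{BJK} A.~Bulatov, P.~Jeavons, and A.~Krokhin. Classifying the complexity of constraints using finite algebras. \emph{SIAM Journal on Computing}, 34(3):720--742, 2005.

\bibitem{BKMS} A.~Bulatov, M.~Kozik, P.~Mayr, and M.~Steindl. The subpower membership problem for semigroups. arXiv:1603.09333, 2016.

\bibitem{CKS} A.~Chandra, D.~Kozen, and L.~Stockmeyer. Alternation. \emph{Journal of the ACM}, 28(1):114--133, 1981.

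\bibitem{CJP} H.~Chen, B.~M.~P. Jansen, and A.~Pieterse. Best-case and worst-case sparsifiability of Boolean CSPs. \emph{Algorithmica}, 82, 2020.

\bibitem{Fan} J.~Fan. A family of neighborhood contingency logics. arXiv:1809.09495, 2018.

\bibitem{FD} J.~Fan and H.~van Ditmarsch. Neighborhood contingency logic. In \emph{Indian Conference on Logic and Its Applications}, pages 88--99, 2015.

\bibitem{FWD} J.~Fan, Y.~Wang, and H.~van Ditmarsch. Contingency and knowing whether. \emph{The Review of Symbolic Logic}, 8(1):75--107, 2015.

\bibitem{Grohe} M.~Grohe. Equivalence in finite-variable logics is complete for polynomial time. \emph{Combinatorica}, 19(4):507--532, 1999.

\bibitem{HM} R.~Hirsch and B.~McLean. Disjoint-union partial algebras. arXiv:1612.00252, 2016.

\bibitem{Hum95} L.~Humberstone. The logic of non-contingency. \emph{Notre Dame Journal of Formal Logic}, 36(2):214--229, 1995.

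\bibitem{Hum02} L.~Humberstone. The modal logic of agreement and noncontingency. \emph{Notre Dame Journal of Formal Logic}, 43(2):95--127, 2002.

\bibitem{Kozik} M.~Kozik. A finite set of functions with an EXPTIME-complete composition problem. \emph{Theoretical Computer Science}, 407:330--341, 2008.

\bibitem{Kuhn} S.~Kuhn. Minimal non-contingency logic. \emph{Notre Dame Journal of Formal Logic}, 36(2):230--234, 1995.

\bibitem{Ladner} R.~Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM Journal on Computing}, 6(3):467--480, 1977.

\bibitem{LW} V.~Lagerkvist and M.~Wahlstr\"om. Sparsification of SAT and CSP problems via tractable extensions. \emph{ACM Transactions on Computation Theory}, 12(2), 2020.

\bibitem{Lewis} D.~Lewis. Intensional logics without iterative axioms. \emph{Journal of Philosophical Logic}, 3:457--466, 1974.

\bibitem{MR} H.~Montgomery and R.~Routley. Contingency and non-contingency bases for normal modal logics. \emph{Logique et Analyse}, 9:318--328, 1966.

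\bibitem{PY} C.~Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71(3):181--185, 1986.

\bibitem{Pratt} V.~Pratt. Models of program logics. In \emph{20th Symposium on Foundations of Computer Science}, pages 115--122, 1979.

\bibitem{SP} L.~Schr\"oder and D.~Pattinson. PSPACE bounds for rank-1 modal logics. \emph{ACM Transactions on Computational Logic}, 10(2), 2009.

\bibitem{Specker} E.~Specker. Die Logik nicht gleichzeitig entscheidbarer Aussagen. \emph{Dialectica}, 14:239--246, 1960.

\bibitem{Taylor} W.~Taylor. Varieties obeying homotopy laws. \emph{Canadian Journal of Mathematics}, 29(3):498--527, 1977.

\bibitem{Vardi} M.~Vardi. On the complexity of epistemic reasoning. In \emph{4th Symposium on Logic in Computer Science}, pages 243--252, 1989.

\end{thebibliography}

\end{document}
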